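\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\D}{\mathbf{D}}
\newcommand{\GT}{G_{\leftrightarrow}}
\newcommand{\GO}{G_{\rightarrow}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cost}{\mathit{cost}}

\begin{document}
\title{Social Cost Lower Bounds for Strategyproof and Obedient Route Guidance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the traffic assignment problem of Serafino et al., $n$ drivers report their
destinations and a mechanism without money routes them through a capacitated
network. Under a detour assumption, Serial Dictatorship approximates the
minimum total travel distance within $2^n-1$ and its randomized version within
$n$. The lower bounds known without efficiency requirements were $3$ and
$11/10$. We consider mechanisms that are strategyproof and obedient: no driver
gains by misreporting or by leaving her route. We prove that no deterministic
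mechanism of this kind beats $2^n-1$, even on a two-way network all of whose
instances satisfy the detour assumption. Neither Pareto optimality nor
non-bossiness is required. For lotteries over such mechanisms we prove a lower
bound of $n^{0.292}$ under the same assumption, on a network with one-way roads
and a prescribed set of destinations. Without the assumption, no bounded ratio
is possible for three or more drivers.
\end{abstract}

\section{Introduction}

A route guidance system can relieve congestion only if drivers cooperate with
it. They must tell it where they are going, and they must then drive where they
are told. Serafino, Ventre, Tran-Thanh, Zhang, An and Jennings~\cite{SVT}
introduced the \emph{traffic assignment problem} (TAP) to study how much travel
distance is lost by securing both forms of cooperation without payments. We
call the first \emph{strategyproofness} and the second \emph{obedience}.

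They analyze Serial Dictatorship (SD), in which the drivers take turns choosing
a shortest route with spare capacity, and Random Serial Dictatorship (RSD), in
which the order of the turns is uniformly random. Under an assumption on the
availability of detours, they obtain approximation ratios of $2^n-1$ and $n$
for $n$ drivers. Their lower bounds are $3$ for deterministic mechanisms and
$11/10$ for universally strategyproof ones. They give an exponential lower
bound only for mechanisms that are also Pareto optimal and non-bossy. This
leaves open whether a mechanism can do much better than SD by giving up these
two properties, neither of which is needed for the drivers to cooperate. We
show that, for deterministic mechanisms, it cannot.

The paper proceeds as follows. Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:model} gives the model and the \emph{detour assumption}, an
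inequality from the analysis in~\cite{SVT} that yields both upper bounds.
Section~\ref{sec:det} contains our main result: under this assumption, the best
ratio of a deterministic, strategyproof and obedient mechanism is exactly
$2^n-1$ (Theorem~\ref{thm:det} and Corollary~\ref{cor:det}). The proof places a
very short motorway, which loses a lane at every exit, in front of the usual
bad instance for SD. The motorway hardly affects the social cost. However, a
driver who obtains a place on it under one report can use that place to go
somewhere else. This determines exactly how often any mechanism must keep a
driver off it.

Section~\ref{sec:rand} applies the same calculation to lotteries over
strategyproof and obedient mechanisms. It gives a lower bound of $n^{0.292}$ on
a network with one-way roads and prescribed destinations
(Theorem~\ref{thm:rand}). There we also show that, without the detour
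assumption, no obedient mechanism that is strategyproof in expectation has a
bounded ratio for $n\ge3$ (Theorem~\ref{thm:unbounded}). The proofs of two
lemmas are deferred to the Appendix.

\section{Related Work}\label{sec:related}

TAP belongs to approximate mechanism design without money~\cite{PT}, and it
models deviations from a route by the reactions of Nissim et al.~\cite{NST}.
Its closest relative is the assignment of agents to facilities in a metric
space, for which Caragiannis et al.~\cite{CFFHT} proved that SD has ratio
$2^n-1$ and RSD has ratio at most $n$. The bad instance for SD, a line with
doubling distances, comes from online matching~\cite{KP}. Placing geometrically
growing groups on this line gives a polynomial lower bound for
RSD~\cite{CFFHT,GK}, with exponent $\log_4(3/2)$ in the work of Gairing and
Klimm~\cite{GK}. We borrow both line instances.

Lower bounds for whole classes of mechanisms are known in the version of metric
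matching in which agents report rankings. Anari et al.~\cite{ACR} proved the
bound $2^n-1$ for a class that includes deferred acceptance. Closest to our
work, Charikar et al.~\cite{CHHHR} proved it for all deterministic, truthful
and Pareto optimal mechanisms. They also proved a bound of
$2^{\Omega(\sqrt{\log n})}$ for mechanisms that are truthful in expectation,
and one of $\Omega(n/\sqrt{\log n})$ for RSD. Our mechanisms know all distances
and need not be Pareto optimal. On the other hand, our networks are not pure
matching instances, so our theorems do not subsume theirs.

Like Bade~\cite{Bade} and Charikar et al.~\cite{CHHHR}, we study a mechanism by
relabeling the agents at random. Computing probabilities from symmetry and
strategyproofness, one report at a time, is also a familiar technique
(see~\cite{BM}). The new ingredients are the motorway and the identity that it
forces (Lemma~\ref{lem:exact}).

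\section{Model and Preliminary Definitions}\label{sec:model}

We use the static form of TAP studied in~\cite{SVT}. The road network is a
directed graph $G=(V,E)$ with integer capacities $c(e)\ge1$ and lengths
$w(e)>0$. A \emph{two-way road} is a pair of opposite edges of equal capacity
and length. Each of the agents $a_1,\dots,a_n$ has a public origin and a
private destination $D_i$. In all our constructions the agents share one origin
$O$. Every node is a possible destination unless we say otherwise.

An \emph{allocation} gives each agent a simple path to her declared
destination, or \emph{bid}, with at most $c(e)$ paths on each edge $e$. Its
\emph{social cost} is the total length of the paths, and $\OPT$ is the minimum
social cost. A \emph{mechanism} $M$ maps each vector of bids $\D$ to an
allocation. It is \emph{$\alpha$-approximate} on a set of instances if its
(expected) social cost on each of them is at most $\alpha\cdot\OPT$.

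In an allocation $S$, an edge $e$ \emph{has room} for an agent if fewer than
$c(e)$ other agents use it. A path is \emph{available} to her if all its edges
have room for her. Let $\cost_i(S,D_i)$ be the length of a shortest path to
$D_i$ available to $a_i$.

\begin{definition}
A deterministic mechanism $M$ is \emph{strategyproof} (SP) if
\[
\cost_i(M(\D),D_i)\le \cost_i(M(D_i',\D_{-i}),D_i)
\quad\text{for all } i,\ \D,\ D_i'.
\]
It is \emph{obedient} if $w(M_i(\D))=\cost_i(M(\D),D_i)$ for all $i$ and $\D$.
\end{definition}

Together, the two conditions say that a truthful agent is assigned a path at
least as short as any path to her destination that is available to her under
any bid. Obedience is a stated goal of~\cite{SVT}, where it is obtained from
the stronger property of Pareto optimality \cite[Theorem~1]{SVT}. All our lower
bounds assume it.\footnote{Without obedience the assigned paths do not describe
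the traffic. A mechanism could leave a shortcut of capacity one unassigned, and
every agent could then plan to take it.} A randomized mechanism is
\emph{universally SP and obedient} if it is a lottery over deterministic
mechanisms with both properties. It is \emph{SP in expectation} if the displayed
inequality holds in expectation.

SD is SP and obedient: an agent's bid does not affect the paths of her
predecessors, and she receives a shortest path compatible with them. Hence RSD
is universally SP and obedient.

A \emph{stage} of an instance consists of the agents and capacities that remain
after some agents (possibly none), in some order, have each taken a shortest
path with spare capacity. If an agent of stage $I$ takes such a path $\pi$, we
write $I-\pi$ for the next stage.

\begin{definition}
A feasible instance satisfies the \emph{detour assumption} if, for every stage
$I$ and every shortest path $\pi$ of an agent in $I$,
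\begin{equation}\label{eq:detour}
\OPT(I-\pi)\le \OPT(I)+w(\pi).
\end{equation}
\end{definition}

Informally, an agent who is blocked by $\pi$ can use the optimal path of the
blocker and then travel back along $\pi$. In metric facility assignment,
\eqref{eq:detour} follows from the triangle inequality. The following argument
is that of~\cite{CFFHT,SVT}.

\begin{proposition}\label{prop:upper}
Under the detour assumption, SD is $(2^n-1)$-approximate and RSD is
$n$-approximate.
\end{proposition}

\begin{proof}
We use induction on the number $r$ of agents in a stage $I$; the case $r=1$ is
trivial. Their shortest paths satisfy $\sum_k w(\pi_k)\le\OPT(I)$.
By~\eqref{eq:detour}, SD pays at most
$w(\pi_1)+(2^{r-1}-1)(\OPT(I)+w(\pi_1))\le(2^r-1)\OPT(I)$. In expectation RSD
pays at most
$\frac1r\sum_k\bigl[w(\pi_k)+(r-1)(\OPT(I)+w(\pi_k))\bigr]\le r\cdot\OPT(I)$.
\qed
\end{proof}

\begin{remark}
In~\cite{SVT} these bounds are stated under the \emph{deviation on capacious
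path} assumption (DoCP), from which~\eqref{eq:detour} is derived in the
analysis of RSD. Our lower bounds are under~\eqref{eq:detour}, not under the
literal DoCP, for the following reason. Write $P_i$ and $P_i^*$ for the paths
of $a_i$ under SD and in the optimum. When $a_j$ blocks $a_i$, DoCP asks for
room for all agents after $a_j$ on a path made of pieces of $P_i^*$, two
reversed pieces of $P_j$, and all of $P_j^*$. Then $P_j^*$ was open to $a_j$,
so $w(P_j)\le w(P_j^*)$ and $w(P_i)\le w(P_i^*)+3w(P_j^*)\le3\OPT$. Read
literally, DoCP thus makes SD $3n$-approximate, and it excludes every
exponential example, including the one in~\cite{SVT}.
\end{remark}

\section{Deterministic Mechanisms}\label{sec:det}

We now show that the guarantee of SD cannot be improved.

\begin{theorem}\label{thm:det}
For every $n\ge2$ and $\varepsilon>0$ there is a network of two-way roads, with
a single origin and $O(n)$ nodes, such that every instance with $n$ agents
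satisfies the detour assumption and no deterministic, SP and obedient mechanism
is $(2^n-1-\varepsilon)$-approximate.
\end{theorem}

Together with Proposition~\ref{prop:upper}, this gives:

\begin{corollary}\label{cor:det}
On the instances that satisfy the detour assumption, the best approximation
ratio of a deterministic, SP and obedient mechanism is exactly $2^n-1$.
\end{corollary}

The construction is general enough to serve in Section~\ref{sec:rand} too. Fix
positive integers $\kappa_1,\dots,\kappa_m$ and $0<\delta<1/10$, and put
\[
\kappa_0=1,\quad K_0=0,\quad K_j=\kappa_1+\dots+\kappa_j,\quad n=K_m+1,\quad
\eta=\frac{\delta}{m+1}.
\]
The nodes are $O$, the junctions $h_1,\dots,h_m$ and $h_{m+1}=s$, the town
nodes $x_0,\dots,x_m$, and the roadside nodes $z_1,\dots,z_m$. The roads, for
$1\le j\le m$, are as follows.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\toprule
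Road & Endpoints & Length & Capacity\\
\midrule
access road & $(O,s)$ & $5n\delta$ & $n$\\
motorway edge $e_j$ & $(h_{j+1},h_j)$ & $\eta$ & $K_j$\\
ramp $j$ & $(h_j,x_j)$ & $j\eta$ & $\kappa_j$\\
roadside exit & $(h_j,z_j)$ & $L$ & $n$\\
side road & $(s,z_j)$ & $L+2\delta$ & $n$\\
country road & $(s,x_0)$ & $1+2\delta$ & $n$\\
street & $(x_{j-1},x_j)$ & $2^{j-1}$ & $n$\\
\bottomrule
\end{tabular}
\end{center}

We use two versions of this network.
\begin{itemize}
\item In $\GT$, all roads are two-way, every $\kappa_j$ equals $1$, and
$L=\delta$. The names $e_j$ and ``ramp $j$'' refer to the direction in the
table.
\item In $\GO$, only the streets are two-way, $L=2^{m+1}n$, and the possible
destinations are the nodes $x_i$ and $z_j$.
\end{itemize}

\begin{lemma}\label{lem:detour}
The detour assumption holds for every instance with $n$ agents on $\GT$, and
for every such instance on $\GO$ whose destinations are town nodes.
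\end{lemma}

Let us list the routes that matter, measuring lengths from $s$. We call a route,
and its user, \emph{fast} if it follows the motorway from $s$. In $\GT$ the
junction $h_j$ can also be reached by the \emph{slow} path $s,z_j,h_j$. This
path has length $4\delta$ and is always available. Every other path to $h_j$
except the fast one is longer, so it is never part of a shortest available
path.

The fast route to $z_j$ has length less than $L+\delta$. The routes to $x_i$
are classified by where they last enter the town. Through ramp $j$, the length
is $|2^i-2^j|+\delta$ if the route is fast and $|2^i-2^j|+4\delta+j\eta$ if it
is slow. By the country road it is $2^i+2\delta$. Side roads and the country
road are always available.

For the rest of this section all bids are town or roadside nodes, and a
\emph{$v$-agent} is an agent who bids $v$. Obedient allocations then have the
following properties.

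\begin{description}
\item[(R1)] A $z_j$-agent takes the fast route or the side road, and prefers
the former.
\item[(R2)] In decreasing order of preference, an $x_i$-agent takes ramp
$i,i-1,\dots,1$ (each fast rather than slow), ramp $i+1$ fast (if $i<m$), or
the country road. She takes no other route.
\item[(R3)] Suppose nobody bids $z_t$ with $t\le i$. If ramp $r\le i$ has room
for an agent, then so do $e_r,\dots,e_i$. Indeed, for $t\le i$ only users of
ramps $1,\dots,t$ use $e_t$, and these ramps have total capacity $K_t$.
\item[(R4)] In $\GO$, if $e_i$ has room for an agent, then for some $r\le i$ so
do $e_r,\dots,e_i$ and ramp $r$. Indeed, all ramp users are fast, so if ramp
$i$ has no room for her, then $i\ge2$ and $e_{i-1}$ has room for her.
\item[(R5)] In $\GT$, if $i$ agents bidding $x_0,\dots,x_{i-1}$ fill ramps
$1,\dots,i$, then all of them are fast. Indeed, by (R2) the $x_0$-agent is on
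ramp $1$, hence the $x_1$-agent is on ramp $2$, and so on.
\end{description}

Fix a deterministic, SP and obedient mechanism $M$ on either network. Given the
bids of the others, an agent is \emph{shut out at $l$} if $M$ assigns her the
side road when she bids $z_l$. This does not depend on her actual bid. By
convention, every agent is shut out at $0$. Strategyproofness and obedience
give:

\begin{description}
\item[(S)] If $e_l,\dots,e_m$ all have room for an agent under some bid of
hers, then she is not shut out at $l$.
\end{description}

In particular, an agent who uses $e_l$ is not shut out at $l$, and an agent who
is shut out at $l$ is shut out at every $l'\le l$.

Let $Q$ be a multiset of $n-1$ bids. Distribute them among the $n$ agents
uniformly at random, leaving one agent over, and let $b_l(Q)$ be the
probability that this agent is shut out at $l$. We will compute $b_l(Q)$ for
the following multisets. The \emph{index} of $x_i$ or $z_i$, and of an agent
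who bids it, is $i$.

\begin{definition}
The \emph{core} $C_j$ consists of $\kappa_i$ copies of $x_i$ for each
$0\le i<j$. Let $0\le j\le m$ and $j^+=\max\{j,1\}$. A multiset $Q=C_j+R$ of
$n-1$ bids is \emph{$j$-admissible} if
\begin{enumerate}
\item[(a)] all bids in $R$ have index at least $j^+$, and $R$ has fewer than
$\kappa_i$ copies of each $x_i$;
\item[(b)] for each $i\ge j^+$, at most $K_i$ bids in $Q$ have index at most
$i$.
\end{enumerate}
An index $l\ge j^+$ is \emph{tight} if (b) holds with equality for $i=l$. In
that case, any assignment of $Q+z_l$ to the agents is a \emph{$(j,l)$-profile}.
\end{definition}

In a $(j,l)$-profile, we call the agents outside the core \emph{passive} and
the agents of index at most $l$ \emph{low}. There are $K_l+1$ low agents. For
$j\ge1$ they include the $K_{j-1}+1$ core agents. Note that $\GT$ has no
passive agents with town destinations. Two closure properties of $P=Q+z_l$
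follow directly from the definition.

\begin{description}
\item[(C1)] If $v$ is the bid of a low passive agent, then $P-v$ is
$j$-admissible with $l$ tight.
\item[(C2)] If $j\ge1$, then $P-x_{j-1}$ is $(j-1)$-admissible with $l$ tight.
If $j\ge2$, then $j-1$ is tight for it as well.
\end{description}

The next lemma describes the allocation in terms of who is shut out.

\begin{lemma}\label{lem:structure}
At every $(j,l)$-profile, the allocation of $M$ satisfies the following.
\begin{enumerate}
\item[(i)] A low passive agent uses $e_l$ if and only if she is not shut out at
$l$.
\item[(ii)] Exactly one low agent does not use $e_l$.
\item[(iii)] If $j\ge1$, ramp $j$ carries at most one core agent. It carries
one if and only if all core agents use $e_l$.
\item[(iv)] If $j\ge1$, an $x_{j-1}$-agent uses ramp $j$ if and only if she is
shut out at $j-1$ but not at $l$.
\end{enumerate}
\end{lemma}

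These constraints determine the probabilities $b_l(Q)$, whatever the mechanism.
Put
\[
p_0=1,\qquad p_{j+1}=p_j\cdot\frac{\kappa_j}{K_j+1}\quad(0\le j\le m).
\]

\begin{lemma}\label{lem:exact}
If $Q$ is $j$-admissible and $l$ is tight, then $b_l(Q)=p_j/(K_l+1)$.
\end{lemma}

\begin{proof}
Write $Q=C_j+R$. We use induction on $j$ and, for fixed $j$ and $l$, on the
number of bids in $R$ that have index at most $l$ and differ from $z_l$. Assign
$P=Q+z_l$ to the agents uniformly at random. Let $N$ be the number of low
passive agents, and let $X$ be the number of them who do not use $e_l$. We
claim that
\begin{equation}\label{eq:count}
\mathbb{E}[X]=N\cdot\frac{p_j}{K_l+1}.
\end{equation}

If $j=0$, then $N=K_l+1$, and $X=1$ by Lemma~\ref{lem:structure}(ii). Let
$j\ge1$, so that $N=K_l-K_{j-1}$. By parts (ii) and (iii) of that lemma, $X$
equals the number of $x_{j-1}$-agents on ramp $j$. An agent who is shut out at
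$l$ is shut out at $j-1$, so part (iv) gives, with $Q'=P-x_{j-1}$,
\begin{align*}
\mathbb{E}[X]&=\kappa_{j-1}\bigl(b_{j-1}(Q')-b_l(Q')\bigr)\\
&=\kappa_{j-1}\,p_{j-1}\Bigl(\frac1{K_{j-1}+1}-\frac1{K_l+1}\Bigr)
=p_j\,\frac{K_l-K_{j-1}}{K_l+1}.
\end{align*}
The second equality uses (C2) and the induction on $j$; for $j=1$ it also uses
$b_0=1=p_0/(K_0+1)$. This proves~\eqref{eq:count}.

By Lemma~\ref{lem:structure}(i), $\mathbb{E}[X]$ is also the sum of $b_l(P-v)$
over the $N$ low passive bids $v$, counted with multiplicity. By (C1) and the
inner induction, every term with $v\ne z_l$ equals $p_j/(K_l+1)$. The remaining
terms equal $b_l(Q)$, and there is at least one. The lemma follows
from~\eqref{eq:count}. \qed
\end{proof}

We apply this identity to bids that contain no roadside node at all.

\begin{lemma}\label{lem:hard}
Assign the $n$ bids of $C_{m+1}$ to the agents uniformly at random. Then
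$\OPT\le1+7n^2\delta$, while with probability at least $p_{m+1}$ the social
cost of $M$ is at least $2^{m+1}-1$.
\end{lemma}

\begin{proof}
To bound $\OPT$, send the $x_0$-agent by the country road and every other
$x_i$-agent fast through ramp $i$. This costs at most $1+n(5n\delta+2\delta)$.

Suppose that an $x_m$-agent is shut out at $m$. By (S), all $K_m=n-1$ other
agents use $e_m$. Thus none of them is shut out at $m$, and they fill all the
ramps. She therefore takes the country road and pays at least $2^m$. For each
$1\le i\le m$, the $K_{i-1}+1$ agents of index less than $i$ are on ramps but
do not fit on ramps $1,\dots,i-1$. By (R2), some $x_{i-1}$-agent is on ramp $i$
and pays at least $2^{i-1}$. The total is at least $2^{m+1}-1$.

The multiset $C_{m+1}-x_m$ is $m$-admissible with $m$ tight. By
Lemma~\ref{lem:exact}, the holder of each of the $\kappa_m$ bids $x_m$ is shut
out at $m$ with probability $p_m/(K_m+1)$. We have seen that these events are
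disjoint, so one of them occurs with probability $p_{m+1}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:det}]
Take $\GT$ with $m=n-1$. All its instances satisfy the detour assumption by
Lemma~\ref{lem:detour}. Here $p_{m+1}=1/n!>0$. By Lemma~\ref{lem:hard}, every
deterministic, SP and obedient mechanism has an instance on which its ratio is
at least $(2^n-1)/(1+7n^2\delta)$. This exceeds $2^n-1-\varepsilon$ when
$\delta$ is small enough. \qed
\end{proof}

\section{Randomized Mechanisms}\label{sec:rand}

The probability in Lemma~\ref{lem:hard} does not depend on the mechanism, so
the lemma applies to lotteries as well. To make this probability large we use
groups of geometrically growing size, as in the analysis of RSD
in~\cite{CFFHT,GK}.

\begin{theorem}\label{thm:rand}
For every $n\ge4$ there is a single-origin network, with some one-way roads and
a prescribed set of destinations, on which every universally SP and obedient
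mechanism has ratio greater than $n^{\log_4(3/2)}>n^{0.292}$ on some instance
that satisfies the detour assumption. RSD is $n$-approximate on all instances
with $n$ agents on this network.
\end{theorem}

\begin{proof}
Take $\GO$ with $m=\lfloor\log_4n\rfloor$, $\kappa_j=3\cdot4^{j-1}$ for
$1\le j<m$, and $\kappa_m=n-4^{m-1}$. Then $K_j+1=4^j$ for $j<m$ and $K_m+1=n$.
Hence $\kappa_j/(K_j+1)\ge3/4$ for $1\le j\le m$, and $p_{m+1}\ge(3/4)^m$.

Apply Lemma~\ref{lem:hard} to each deterministic mechanism in the lottery and
average. For some assignment of $C_{m+1}$ to the agents, the expected social
cost is at least
\[
(2^{m+1}-1)(3/4)^m\ge(3/2)^{m+1}>n^{\log_4(3/2)}.
\]
This instance satisfies the detour assumption by Lemma~\ref{lem:detour}. Since
$\OPT\le1+7n^2\delta$, the lower bound follows for small enough $\delta$.

If all destinations are town nodes, RSD is $n$-approximate by
Lemma~\ref{lem:detour} and Proposition~\ref{prop:upper}. Otherwise
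$\OPT\ge L=2^{m+1}n$. In an obedient allocation each agent pays at most
$2^m+2\delta$ more than in the optimum, so the ratio is at most $2$. \qed
\end{proof}

It is noted in~\cite{SVT} that SD has no bounded ratio on general networks. Our
last result shows that this is not a shortcoming of SD.

\begin{theorem}\label{thm:unbounded}
For all $n\ge3$ and $\alpha\ge1$ there is a single-origin network of two-way
roads with four nodes on which no mechanism that is SP in expectation, and
always returns an obedient allocation, is $\alpha$-approximate.
\end{theorem}

\begin{proof}
The nodes are $O,u,v,q$. Roads $Ou$ and $uv$ have length $1$ and capacity $1$.
Road $Ov$ has length $3$, roads $Oq$ and $qu$ have length $\Lambda>12\alpha$,
and these three have capacity $n$. All agents but $a_1,a_2,a_3$ have
destination $O$.

When $a_1,a_2,a_3$ all bid $u$, obedience implies that one of them uses
$(O,u)$. Say that $a_1$ does so with probability at least $1/3$. Nobody uses
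$(u,v)$, because paths are simple. So if the destination of $a_1$ is $v$, her
expected cost from bidding $u$ is at most $3-1/3$.

At the bids $(v,u,u)$, agent $a_1$ receives either the path $O,u,v$ of length
$2$ or the road $Ov$ of length $3$. By strategyproofness she receives the
former with probability at least $1/3$. In that event at most one of $a_2,a_3$
enters $u$ from $v$, so one of them must travel through $q$. The expected
social cost is thus at least $2\Lambda/3>8\alpha$, whereas
$\OPT\le3+1+4=8$. \qed
\end{proof}

\section{Conclusions}

Under the detour assumption, Serial Dictatorship has the best worst-case ratio
among all deterministic mechanisms that drivers have no reason to deceive or to
disobey. Giving up Pareto optimality and non-bossiness gains nothing. Lotteries
over such mechanisms must still lose a polynomial factor, and without the
assumption no bounded ratio is attainable.

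We have not closed the randomized gap, which now lies between $n^{0.292}$ and
$n$. Moreover, Theorem~\ref{thm:rand} uses one-way roads and does not cover
mechanisms that are only SP in expectation. We also leave open whether
Theorem~\ref{thm:det} holds without the motorway, that is, for plain metric
facility assignment.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:detour}}

Every instance is feasible, since every destination can be reached on roads of
capacity $n$. Consider a stage $I$ and a shortest path $\pi$ of an agent $a_k$
in it. If $D_k=O$ there is nothing to prove, so assume that $\pi$ contains the
access road, whose length is $\rho=5n\delta$.

In an optimal allocation for $I$ every agent has a shortest available path. In
particular, only agents with town destinations use ramps, and they use the
routes listed in Section~\ref{sec:det}. The same holds for $\pi$.

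In $\GT$, move every fast agent of this allocation to the side road or slow
route with the same destination and the same ramp, if any. This adds less than
$5\delta$ per agent and empties the motorway. In $\GO$, change nothing: all
destinations are town nodes, so routes that respect the ramp capacities also
respect those of the motorway. In both cases we obtain an allocation $S$ for
$I$, of cost at most $\OPT(I)+\rho$, that can conflict with $\pi$ only on a
ramp.

If the paths of $S$ other than $S_k$ are compatible with $\pi$, then
$\OPT(I-\pi)\le\OPT(I)+\rho\le\OPT(I)+w(\pi)$.

Otherwise $\pi$ uses a ramp $j$ whose remaining capacity is exhausted by other
agents in $S$. Then $S_k$ does not use this ramp. Let $a_i$ be an agent who
does. Send her along $S_k$, then by the streets from $D_k$ to $x_j$ and on to
$D_i$, and remove cycles. The resulting allocation is feasible for $I-\pi$. The
street distance from $D_k$ to $x_j$ is at most $w(\pi)-\rho$, and that from
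$x_j$ to $D_i$ is at most $w(S_i)$. The new path replaces both $S_k$ and $S_i$,
so the cost is at most $(\OPT(I)+\rho)+(w(\pi)-\rho)$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:structure}}

We first show that a passive $x_i$-agent never drives on past the junction
$h_i$.

\begin{lemma}\label{lem:passive}
At a $(j,l)$-profile, a passive $x_i$-agent who is not shut out at $i$ uses
ramp $i$. Consequently, a passive agent of index $i$ uses neither $e_t$ nor
ramp $t$ for any $t<i$.
\end{lemma}

\begin{proof}
For $z_i$-agents the second statement follows from (R1). Passive $x_i$-agents
exist only if $\kappa_i\ge2$, so we may assume that the network is $\GO$. For
them the second statement follows from the first, since a user of $e_t$ or
ramp $t$ also uses $e_i$ and so is not shut out at $i$.

We prove the first statement by downward induction on $i$, for all
$(j,l)$-profiles at once. Let the agent bid $z_i$ instead. The result is a
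$(j,l)$-profile with at most $\kappa_i-2$ bids $x_i$, and at this profile she
uses $e_i,\dots,e_m$. It suffices to show that ramp $i$ is not full there. Her
unique best route to $x_i$ is then available, so she must receive it when she
bids $x_i$.

Suppose that ramp $i$ is full. By induction, no agent of index greater than $i$
uses it. By (R2) it therefore carries at least two $x_{i-1}$-agents, and so
$i\ge2$. These agents prefer every lower ramp. By obedience and (R4), the edge
$e_{i-1}$ must be full.

Hence $K_{i-1}+\kappa_i$ distinct agents use $e_{i-1}$ or ramp $i$. By
induction and (R1), each of them bids $x_i$ or has index less than $i$. At most
$K_{i-1}+1$ agents have index less than $i$: this follows from condition (b) if
$i>j^+$, and otherwise $i=j$ and these agents are the core. So
$K_{i-1}+\kappa_i\le(K_{i-1}+1)+(\kappa_i-2)$, a contradiction. \qed
\end{proof}

For $t\ge j^+$, it follows that only agents of index at most $t$ use $e_t$. If
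also $t<l$, there are at most $K_t$ such agents. We obtain:

\begin{description}
\item[(E)] At a $(j,l)$-profile with $j^+\le t<l$, the edge $e_t$ has room for
every agent of index at most $t$. If that agent is passive or bids $x_{j-1}$,
it still has room for her when she bids $z_l$ instead.
\end{description}

For the second sentence, note that Lemma~\ref{lem:passive} applies to the new
profile by (C1) or (C2), and that at most $K_t-1$ other agents have index at
most $t$. We now prove the four parts of Lemma~\ref{lem:structure}.

\paragraph{Part (i).}
A user of $e_l$ is not shut out at $l$. Conversely, consider a passive agent of
index $i\le l$ who is not shut out at $l$. When she bids $z_l$ she uses
$e_l,\dots,e_m$, and $e_i,\dots,e_{l-1}$ have room for her by (E). By (S) she
is not shut out at $i$. So she takes the fast route to $z_i$ or, by
Lemma~\ref{lem:passive}, ramp $i$ of $\GO$. Either way she uses $e_l$.

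\paragraph{Part (ii).}
There are $K_l+1$ low agents, only low agents use $e_l$, and its capacity is
$K_l$. So we must show that $e_l$ is full. Suppose it is not.

No $x_l$-agent is on ramp $l+1$. Such an agent would be passive and
$e_l,\dots,e_m$ would have room for her, so by (S) and part (i) she would use
$e_l$. Hence every fast low agent uses $e_l$. For $t>l$, the other users of
$e_t$ have index in $\{l+1,\dots,t\}$. There are at most $K_t-K_l$ of them, by
condition (b) and the tightness of $l$. Therefore none of $e_l,\dots,e_m$ is
full. By (S) and part (i), all low passive agents use $e_l$. For $j=0$ this is
already a contradiction.

Let $j\ge1$. By the above and (E), the edges $e_j,\dots,e_m$ have room for
every core agent. By (R3), the fast route through a ramp $r<j$ is thus
available to a core agent whenever that ramp has room for her. So no core agent
uses such a ramp slowly. Moreover, every ramp $r<j$ is full, since otherwise
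one of the $\kappa_r$ agents who bid $x_r$ would move to it. By
Lemma~\ref{lem:passive}, the users of these ramps are core agents. Hence $e_l$
carries $K_{j-1}$ core agents as well as the $K_l-K_{j-1}$ low passive agents,
a contradiction.

\paragraph{Part (iii).}
If all $K_{j-1}+1$ core agents use $e_l$, then by (R2) they are all on ramps
$1,\dots,j$, and so one is on ramp $j$.

Conversely, a core agent on ramp $j$ bids $x_{j-1}$, is fast, and prefers every
lower ramp. By obedience and (R3), ramps $1,\dots,j-1$ are full. By
Lemma~\ref{lem:passive} their users are exactly the other $K_{j-1}$ core
agents, so she is the only core agent on ramp $j$. The others are fast too:
this is automatic in $\GO$ and follows from (R5) in $\GT$. As $j\le l$, all
core agents use $e_l$.

\paragraph{Part (iv).}
Let $a$ be an $x_{j-1}$-agent. Suppose first that she uses ramp $j$. Then she
uses $e_l$, so she is not shut out at $l$. Assume for a contradiction that she
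is not shut out at $j-1$, so that $j\ge2$. When she bids $z_{j-1}$, she uses
$e_{j-1},\dots,e_m$. We claim that a route through some ramp $r<j$ is then
available to her.

In $\GO$ this follows from (R4). In $\GT$ the only town bids are now
$x_0,\dots,x_{j-2}$. If these agents filled ramps $1,\dots,j-1$, they would all
use $e_{j-1}$ by (R5). Together with $a$ they would exceed its capacity $j-1$.
So one of these ramps is empty, and its slow route is available. This proves
the claim. By (R2), agent $a$ prefers that route to ramp $j$, which contradicts
strategyproofness.

Now suppose that $a$ is shut out at $j-1$ but not at $l$. Let her bid $z_l$,
which gives a $(j-1,l)$-profile by (C2). There she uses $e_l,\dots,e_m$, and
$e_j,\dots,e_{l-1}$ have room for her by (E).

At this new profile no $x_{j-1}$-agent is on ramp $j$. Indeed, such an agent
would be passive, with $j\ge2$, and $e_{j-1}$ would have room for her by (E).
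She would then not be shut out at $j-1$, and Lemma~\ref{lem:passive} would
place her on ramp $j-1$. By the same lemma, no agent of index greater than $j$
is on ramp $j$. Only $x_j$-agents remain, and there are fewer than $\kappa_j$
of them. So the fast route through ramp $j$ is available to $a$.

By strategyproofness and (R2), agent $a$ therefore uses some ramp $r\le j$ at
the original profile. Suppose $r<j$. She is not fast, because she is shut out
at $j-1$. So the network is $\GT$, she is the only $x_{j-1}$-agent, and no core
agent is on ramp $j$. The $j$ core agents do not fit on ramps $1,\dots,j-1$, so
another one takes the country road. Then two low agents do not use $e_l$,
contradicting part (ii). Hence $r=j$. \qed

\end{document}
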